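# The Minimal α of Closed-loop Stochastic Differential Games on Observation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the minimal parameter $\alpha^*$ of a closed-loop $\alpha$-potential stochastic differential game (SDG) depends on who observes whom. The $N$ players use smooth Markov feedback of the states they observe along a directed graph. Each control enters both drift and diffusion, and the dynamics are coupled only along paths of the graph.

When actions and feedback gains are unrestricted and the differences between the players' costs are bounded, we give an exact formula for $\alpha^*$ on every graph. If each cost is a common term plus a bounded private term, $\alpha^*$ is the value of a linear program in $N+1$ variables. If the private terms also have the same oscillation $s$, then $\alpha^*=(1-1/Z)s$, where $Z$ is the largest number of reachability chains starting at one player.

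For bounded actions, bounded total gains, and private action costs that are uniformly smooth and uniformly non-constant, $\alpha^*$ is comparable, uniformly in $N$, to the density of the densest subnetwork. In this setting, with constant coefficients, $\alpha^*/T$ converges to the value of the same linear program as the horizon $T$ grows.

## 1 Introduction

**Potential games and $\alpha$-potential games.** In a potential game (Monderer and Shapley, 1996, [17]), one function records the effect of every unilateral deviation on the deviator's cost. In an $\alpha$-potential game (Guo et al., [5, 6]) it does so up to an error $\alpha$, and its minimizers are $\alpha$-Nash equilibria. The least possible error $\alpha^*$ is the distance to the potential games in the sense of Candogan, Ozdaglar and Parrilo [4].

**Estimation of $\alpha$.** For finite Markov games, $\alpha$ can be estimated by semi-infinite linear programming [5]. For SDGs the available estimates are upper bounds [6, 7, 8, 14]. The general bound of [6] sums the asymmetry of second derivatives over all partners of one player, so on a network it is a maximal weighted degree. The network bounds of Rokade et al. [18] have the same form, as do those of Hu et al. [11], who also rescale the costs. The difficulty of computing $\alpha^*$ in continuous time is pointed out in [6, Section 2.1].

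**Between open and closed-loop control.** Two extreme information structures have been studied. When each player observes only her own state, many games have an exact potential (Guo and Zhang, [9, Theorem 3.1]). When everyone observes everything, linear-quadratic potential games have essentially identical interests, in the settings of [9, Proposition 4.8] and [10, Proposition 5].

For nonlinear games with full observation and controlled diffusion, Li and Zhang [14] obtain an upper bound on $\alpha$ that need not vanish as $N\to\infty$. They trace this to a relay: a deviation moves the state, and the state moves the other players' controls. They leave lower bounds open.

**Motivations and contributions.** This relay runs along a directed graph, which in [14] is complete. We ask which feature of the graph $\alpha^*$ measures, and answer for the dynamics of [14].

- With unrestricted smooth feedback and bounded cost differences, $\alpha^*$ is given by a deterministic formula. It does not involve the coefficients of the dynamics, and it depends on the graph only through reachability (Theorem 4.1).
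- For common plus bounded private costs, the formula becomes a finite linear program, whose solution gives an optimal potential. With equal oscillations, $\alpha^*$ counts chains (Theorem 4.2).
- With bounded actions, bounded total gains and private action costs as in (A3) below, the order of $\alpha^*$ is the maximal subgraph density, which can be far below the maximal degree (Theorem 4.3). This includes a lower bound, uniform in $N$, for mean-field feedback. With constant coefficients, the linear program reappears over long horizons (Theorem 4.4).

We know of no earlier determination of $\alpha^*$, or of its order, on general observation networks.

Several tools are classical. Lemma 3.1 combines the closed-path criterion of [17] with the duality between mean cycles and shortest paths (cf. Karp [13]). Proposition 3.1 uses the ordering of Matula and Beck [16]. We steer states using stabilization by noise [1, 15]. Signalling through controls goes back to Witsenhausen [19] and Bismut [3], and strategies that respond to the other players' strategies appear in commitment games [12]. Graph-weighted potentials were used by Babichenko and Tamuz [2] to study updates in exact potential games.

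**An introductory illustrative example.** Let $N$ players have independent dynamics and costs $V_j=\mathbb E\int_0^T c(u_{t,j})\,dt$, with $c$ bounded and continuous. Put $s=T(\sup c-\inf c)$. Under open-loop controls, $\sum_jV_j$ is an exact potential. Now let player $j$ observe her own state and that of player $j-1$. Theorem 4.2 gives
$$\alpha^*=(1-2^{1-N})\,s,\qquad\text{attained by}\qquad \Phi=\sum_{j=1}^N2^{1-j}V_j .$$

The obstruction is a binary counter. Write $1$ for the worst action and $0$ for the best, with player 1 as the leading digit. With suitable policies, one deviation turns the deviator's $1$ into $0$ and resets all later digits to $1$. Counting down through all $2^N$ values and back to the start, the deviator gains $s$ at every step but one, where she loses $s$.

Section 2 sets up the game, and Section 3 represents $\alpha^*$ by cycles. Section 4 states the main results, and Section 5 proves the exact formulas. Concluding remarks are in Section 6, and the remaining proofs are in the Appendix.

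## 2 Preliminaries

**Notation.** Let $I_N=\{1,\dots,N\}$ with $N\ge2$. Let $G$ be a directed graph on $I_N$ without loops, where $i\to j$ means that $j$ observes $i$. Write $i\leadsto j$ if $i\ne j$ and a directed path leads from $i$ to $j$. The downstream and upstream sets are
$$D(i)=\{i\}\cup\{j:i\leadsto j\},\qquad U(j)=\{j\}\cup\{i:i\leadsto j\}.$$
We write $\operatorname{osc}h=\sup h-\inf h$, and $\|\cdot\|$ for the norm of $L^2(\Omega)$.

The *density* of a nonnegative $N\times N$ matrix $Q$ is
$$\rho(Q)=\max_{\emptyset\ne S\subset I_N}\frac1{|S|}\sum_{i,j\in S}Q_{ij}.$$
It is monotone, subadditive and invariant under transposition. It is at most the largest row sum, and at most the largest column sum.

**The game.** Let $W^1,\dots,W^N$ be independent Brownian motions on a filtered probability space satisfying the usual conditions. Let $\xi_j\in L^2$ be $\mathcal F_0$-measurable.

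The class $\Pi_j(G)$ consists of the Borel functions $\varphi:[0,T]\times\mathbb R^N\to\mathbb R$ such that:

- $\varphi_t(x)$ depends only on $x_j$ and on the $x_i$ with $i\to j$;
- $\varphi_t$ is $C^2$, and $\varphi_t(0)$, $\partial_x\varphi$ and $\partial^2_{xx}\varphi$ are bounded.

For the complete graph, these are the policies of the class $\Pi$ in [14]. A profile $\phi\in\prod_j\Pi_j(G)$ determines
$$dX_{t,j}=\big(b_{t,j}(X_t)+u_{t,j}\big)dt+\big(\sigma_{t,j}(X_t)+u_{t,j}\big)dW^j_t,\qquad u_{t,j}=\phi_{t,j}(X_t),\qquad X_{0,j}=\xi_j. \tag{1}$$
Player $i$ minimizes
$$V_i(\phi)=\mathbb E\Big[\int_0^Tf_{t,i}(X_t,u_t)\,dt+g_i(X_T)\Big].$$

**(A1) [Dynamics]** The functions $b_j,\sigma_j$ are Borel, bounded at $x=0$, and Lipschitz in $x$ uniformly in $t$. They depend only on the coordinates in $U(j)$.

**(A2) [Costs]** The functions $f_i,g_i$ are Borel, continuous in $(x,u)$, and of at most quadratic growth uniformly in $t$. The differences $\Delta^f_{i,j}=f_i-f_j$ and $\Delta^g_{i,j}=g_i-g_j$ are bounded.

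**Definition 2.1.** A real function $\Phi$ on profiles is an *$\alpha$-potential* if
$$|V_i(\phi')-V_i(\phi)-\Phi(\phi')+\Phi(\phi)|\le\alpha$$
for all $i$ and all $\phi,\phi'$ that differ at most in component $i$. We denote by $\alpha^*$ the infimum of the $\alpha$ for which one exists. For the classes $\Pi_j(G)$ we write $\alpha^*(G)$.

**Lemma 2.1.** *Assume (A1). If two profiles differ only in component $i$, then almost surely they produce the same $(X_j,u_j)$ for every $j\notin D(i)$.*

**Proof.** If $j\notin D(i)$, then $U(j)\cap D(i)=\emptyset$. The equations with indices outside $D(i)$ therefore form a closed system that does not involve $\phi_i$. Pathwise uniqueness applies. $\square$

**Remark 2.1 (Road map).** We first write $\alpha^*$ as the largest mean gain along a cycle of deviations. By Lemma 2.1, a deviation of $i$ affects only $D(i)$. We then show that, along a cycle, it can affect $D(i)$ in any prescribed way: each policy carries a label, and the labels are passed downstream through the states. What remains is a problem about cyclic words.

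## 3 Representation of $\alpha^*$ by cycles

A *word* is a sequence $\mathbf i=(i_1,\dots,i_m)$ in $I_N$, extended periodically to all $r\in\mathbb Z$. Put $|\mathbf i|=m$. A *cycle* with word $\mathbf i$ is a sequence of profiles $\phi^0,\dots,\phi^m=\phi^0$ in which $\phi^{r-1}$ and $\phi^r$ differ at most in component $i_r$. Its *mean gain* is
$$\frac1m\sum_{r=1}^m\big[V_{i_r}(\phi^{r-1})-V_{i_r}(\phi^r)\big]=\frac1m\sum_{r=1}^m(V_{i_{r+1}}-V_{i_r})(\phi^r). \tag{2}$$
The next two statements hold for arbitrary strategy sets and real costs.

**Lemma 3.1.** *The number $\alpha^*$ is the supremum of the mean gains of all cycles. If it is finite, an $\alpha^*$-potential exists.*

**Proof.** The increments of an $\alpha$-potential sum to zero along a cycle, so every mean gain is at most $\alpha$.

Conversely, suppose that all mean gains are at most $\alpha<\infty$. Give a deviation of $i$ from $\phi$ to $\phi'$ the length $\alpha+V_i(\phi')-V_i(\phi)$. Every cycle then has nonnegative length. Fix $\phi^\circ$, and let $\Phi(\phi)$ be the infimum of the lengths of paths from $\phi^\circ$ to $\phi$. Closing these paths by one fixed return path shows that $\Phi(\phi)$ is finite. For each deviation of $i$,
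$$\Phi(\phi')-\Phi(\phi)\le\alpha+V_i(\phi')-V_i(\phi).$$
Exchanging $\phi$ and $\phi'$ completes the proof. $\square$

For $i\ne j$, let $\kappa_{ij}$ be the supremum of the absolute mixed difference
$$\big|H(\phi_i',\phi_j')-H(\phi_i',\phi_j)-H(\phi_i,\phi_j')+H(\phi_i,\phi_j)\big|,\qquad H=V_i-V_j,$$
over these four strategies and the fixed strategies of the other players. Put $\kappa_{ii}=0$.

**Proposition 3.1.** *If $\kappa$ is finite, then $\alpha^*\le\rho(\kappa)$.*

**Proof.** Given a nonnegative matrix $Q$, repeatedly remove a player whose row sum within the remaining set is smallest. Numbering the players in order of removal gives
$$\sum_{k>i}Q_{ik}\le\rho(Q)\qquad\text{for all } i. \tag{3}$$
Use this numbering for $Q=\kappa$. Fix $\phi^\circ$, put $\phi^{[k]}=(\phi_1,\dots,\phi_k,\phi^\circ_{k+1},\dots,\phi_N^\circ)$, and define
$$\Phi(\phi)=\sum_{k=1}^N\big[V_k(\phi^{[k]})-V_k(\phi^{[k-1]})\big].$$
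Up to terms that do not depend on $\phi_i$, the difference $V_i-\Phi$ equals
$$\sum_{k>i}\big[(V_i-V_k)(\phi^{[k]})-(V_i-V_k)(\phi^{[k-1]})\big].$$
A deviation of $i$ changes this by at most $\sum_{k>i}\kappa_{ik}\le\rho(\kappa)$. $\square$

Let $E$ be a set. An $m$-periodic sequence $(z^r)$ in $E^N$ is *compatible* with $\mathbf i$ if $z^r_j=z_j^{r-1}$ whenever $j\notin D(i_r)$. For functions $h=(h_i)_{i\in I_N}$ on $E^N$, put
$$\Gamma(\mathbf i;h)=\sup\Big\{\sum_{r=1}^m(h_{i_{r+1}}-h_{i_r})(z^r):\ (z^r)\text{ compatible with }\mathbf i\Big\}. \tag{4}$$
For $h=f_t$ we take $E=\mathbb R^2$ and $z_j=(x_j,u_j)$. For $h=g$ we take $E=\mathbb R$.

The next lemma drives a compatible sequence by changing one label at a time.

**Lemma 3.2.** *Let $|\mathbf i|=m$ and $\mathcal L=\mathbb Z/2m\mathbb Z$. There is a $2m$-periodic sequence $\ell(r)\in\mathcal L^N$ such that:*

1. *$\ell(r-1)$ and $\ell(r)$ differ at most in coordinate $i_r$;*
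2. *if $\ell(r)$ and $\ell(r')$ agree on $U(j)$, then $z_j^r=z_j^{r'}$ for every compatible sequence.*

**Proof.** Let $\ell_i(r)$ be the position of the last occurrence of $i$ up to position $r$, taken modulo $2m$. Put $\ell_i\equiv0$ if $i$ does not occur. The first property is clear.

For the second, periodicity and symmetry allow us to assume $r\le r'\le r+m$. Suppose $i\in U(j)$ occurs in the word. Its last occurrences up to $r$ and up to $r'$ both lie in $(r-m,r+m]$. They are congruent modulo $2m$, so they coincide. Hence no letter of $U(j)$ occurs in $(r,r']$, and $z_j$ does not change there. $\square$

Delete from $\mathbf i$ all letters outside $U(j)$. Let $R_j(\mathbf i)$ be the number of occurrences of $j$ in one period whose cyclic predecessor is then different from $j$. These counts can be made as large as possible simultaneously.

**Lemma 3.3.** *Let $n_1,\dots,n_N$ be positive even integers. There is a word with $n_j$ occurrences of each $j$ such that*
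$$R_j(\mathbf i)\ge\min\Big\{n_j,\sum_{i\leadsto j}n_i\Big\}\qquad\text{for all }j.$$

**Proof.** We first claim that any $2n$ letters can be arranged on a circle so that each letter of multiplicity $k$ has a different predecessor at least $\min\{k,2n-k\}$ times.

If some letter has multiplicity at least $n$, put all the other letters in distinct gaps between its copies. Otherwise, list the letters as $e_1,\dots,e_{2n}$ with equal letters consecutive, and use the order
$$e_1,e_{n+1},e_2,e_{n+2},\dots,e_n,e_{2n}.$$
Indices of neighbours differ by at least $n-1$, while indices of equal letters differ by at most $n-2$. This proves the claim.

Now insert the strongly connected components of $G$ one at a time, upstream components first. Let $S$ be the next component. The set $B=U(j)\setminus S$ is the same for all $j\in S$, and its letters have already been placed. Apply the claim to the letters of $S$ together with a symbol $*$ of multiplicity $\sum_{i\in B}n_i$.

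Match the copies of $*$, in cyclic order, with the occurrences of letters of $B$ in the current word. After each such occurrence, insert the block of letters of $S$ that follows the matching $*$. If $B$ is empty, insert the whole arrangement anywhere. This gives the bound for $j\in S$. Later insertions use no letter of $U(j)$, so they preserve $R_j$. $\square$

## 4 Main results

We begin with the control-theoretic ingredient, which is proved in the Appendix. A *step function* is constant on each interval of a finite partition $[0,t_1),\dots,[t_k,T]$, where $t_k<T$.

**Lemma 4.1.** *Assume (A1), and let $\mathcal L$ be finite. For each $\ell\in\mathcal L^N$, let $(x^\ell,a^\ell):[0,T]\to\mathbb R^N\times\mathbb R^N$ be a step function. Suppose that $(x_j^\ell,a_j^\ell)$ depends on $\ell$ only through $\ell|_{U(j)}$.*

*Then there are policies $\phi_j^{\lambda,\varepsilon}\in\Pi_j(G)$, for $\lambda\in\mathcal L$ and $\varepsilon\in(0,1)$, with the following property. For every $\ell$, under the profile $(\phi_j^{\ell_j,\varepsilon})_j$ and as $\varepsilon\to0$,*
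$$(X,u)\to(x^\ell,a^\ell)\ \text{ in }dt\otimes\mathbb P\text{-measure},\qquad X_T\to x_T^\ell\ \text{ in probability}.$$

Each policy depends only on its owner's label, although the owner's behaviour depends on all upstream labels.

**Theorem 4.1.** *Under (A1)–(A2), for every directed graph $G$,*
$$\alpha^*(G)=\sup_{\mathbf i}\frac1{|\mathbf i|}\Big[\int_0^T\Gamma(\mathbf i;f_t)\,dt+\Gamma(\mathbf i;g)\Big]. \tag{5}$$
*In particular, if $G$ is strongly connected and $d_{ij}=\int_0^T\sup\Delta^f_{t,i,j}\,dt+\sup\Delta^g_{i,j}$, then*
$$\alpha^*(G)=\max_{1\le m\le N}\ \max_{i_1,\dots,i_m\text{ distinct}}\ \frac1m\sum_{r=1}^md_{i_{r+1}i_r},\qquad i_{m+1}=i_1. \tag{6}$$

Thus a directed ring is exactly as far from a potential game as full observation.

We next evaluate (5) on all graphs for costs of the form
$$f_{t,i}(x,u)=f_{t,0}(x,u)+c_{t,i}(x_i,u_i),\qquad g_i(x)=g_0(x)+\gamma_i(x_i). \tag{7}$$
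Here $c_i,\gamma_i$ are bounded, Borel, and continuous in $(x_i,u_i)$. Write accordingly $V_i=V_0+J_i$, and put
$$s_i=\int_0^T\operatorname{osc}c_{t,i}\,dt+\operatorname{osc}\gamma_i,\qquad \mathbf s=(s_i)_{i\in I_N}.$$
Define
$$\Lambda(G,\mathbf s)=\min_{\theta\in[0,1]^N}\ \max_{i\in I_N}\Big\{(1-\theta_i)s_i+\sum_{j:\,i\leadsto j}\theta_js_j\Big\}. \tag{8}$$
This is a linear program in $N+1$ variables.

A *chain from $i$* is a sequence $i=j_0\leadsto j_1\leadsto\dots\leadsto j_k$ with $k\ge0$. Let $Z_i$ be the number of chains from $i$, and let $Z=\max_iZ_i$. Then $Z=\infty$ exactly when $G$ has a directed cycle.

**Theorem 4.2.** *Assume (A1)–(A2) and (7).*

1. *We have $\alpha^*(G)=\Lambda(G,\mathbf s)$. Every minimizer $\theta$ in (8) gives an $\alpha^*(G)$-potential $\Phi=V_0+\sum_j\theta_jJ_j$.*
2. *If $s_i=s$ for all $i$, then*
$$\alpha^*(G)=\Big(1-\frac1Z\Big)s.$$
*One may take $\theta_j=Z_j/Z$ if $G$ is acyclic, and $\theta=0$ otherwise.*

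**Example 4.1.** For equal oscillations $s>0$ we obtain the following values.

| Observation structure | $Z$ | $\alpha^*/s$ |
|---|---|---|
| Nobody observes anyone else | $1$ | $0$ |
| One player observes all the others | $2$ | $1/2$ |
| All the others observe one player | $N$ | $1-1/N$ |
| Directed path | $2^{N-1}$ | $1-2^{1-N}$ |
| Any graph with a directed cycle | $\infty$ | $1$ |

Over all $N$ and $G$, the ratio $\alpha^*/s$ takes exactly the values $0,\frac12,\frac23,\frac34,\dots$ and $1$. Once two players observe each other, no potential does better than $V_0$, which ignores all private costs.

### 4.1 Bounded feedback and mean-field type interactions

The preceding theorems use large controls during short time intervals. We now bound both the actions and the gains.

**(A3) [Bounded feedback]** Let $L\ge1$. Let $w$ be a nonnegative matrix with $w_{ij}>0$ exactly when $i\to j$, and with $\sum_iw_{ij}\le L$ for every $j$.

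(i) We have $\mathbb E\xi_j^2\le L$. Each $h\in\{b_j,\sigma_j\}$ is Borel and satisfies $|h_t(0)|\le L$ and
$$|h_t(x)-h_t(x')|\le L|x_j-x_j'|+\sum_iw_{ij}|x_i-x_i'|. \tag{9}$$

(ii) Player $j$ may use exactly those policies in $\Pi_j(G)$ that take values in $[-1,1]$ and satisfy (9).

(iii) The costs are $f_i=f_0+c_i(u_i)$ and $g_i=g_0$, with $f_0,g_0$ Borel and of at most quadratic growth. Moreover $c_i\in C^2([-1,1])$, with $|c_i'|,|c_i''|\le L$ and $\operatorname{osc}c_i\ge1/L$.

Quadratic action costs are included. We write $\alpha_T^*(w)$ for the minimal parameter of this game. Both theorems below are proved in the Appendix.

**Theorem 4.3.** *Under (A3), there is a constant $C$, depending only on $L$ and $T$, such that*
$$C^{-1}\rho(w)\le\alpha^*_T(w)\le C\rho(w).$$

**Theorem 4.4.** *Assume (A3), with constant $b_j$ and $\sigma_j$. For fixed $N$, $w$, $b$, $\sigma$, $\xi$ and $(c_j)$,*
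$$\lim_{T\to\infty}\frac{\alpha_T^*(w)}T=\Lambda\big(G,(\operatorname{osc}c_j)_{j\in I_N}\big).$$

So, at a fixed horizon, the size of the gains determines the order of $\alpha^*$. In the long-horizon limit only the reachability relation matters, however small the positive gains are.

**Example 4.2.** Assume (A3), with $L$ and $T$ fixed.

(a) Mean-field feedback corresponds to $w_{ij}=L_y/N$ for $i\ne j$, with $L_y\le L$. Then $\rho(w)=L_y(N-1)/N$, so $\alpha_T^*$ is of order $L_y$ uniformly in $N$. The policies used for the lower bound also obey the second-derivative scaling imposed in [14]. For these costs, the failure of decay suggested in [14, Example 4.1] therefore does occur.

(b) Suppose only $M\ge1$ players respond to the population, with $w_{ij}=1/N$ for those $j$ and all $i\ne j$. Then $\alpha_T^*$ is of order $M/N$, although the maximal weighted degree $\max_i\sum_j(w_{ij}+w_{ji})$ is of order one.

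(c) If all players follow one leader with gain $\epsilon\le1$, then $\alpha_T^*$ is of order $\epsilon$. The maximal weighted degree is $(N-1)\epsilon$.

## 5 Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** For a word $\mathbf i$ of length $m$ and a compatible sequence $z=(z^r)$, put
$$H_t(z)=\sum_{r=1}^m(f_{t,i_{r+1}}-f_{t,i_r})(z^r).$$
By (A2), $H$ is bounded, measurable in $t$ and continuous in $z$. The compatible sequences form a finite-dimensional vector space. Choose a dense sequence $z(1),z(2),\dots$ in it. Then $\Gamma(\mathbf i;f_t)=\sup_kH_t(z(k))$, which is bounded and measurable.

*Upper bound.* Take a cycle $(\phi^r)$ with word $\mathbf i$, and let $(X^r,u^r)$ be the corresponding solutions of (1). By Lemma 2.1, almost surely the sequence $(X_t^r,u_t^r)_r$ is compatible with $\mathbf i$ for every $t$. By (2) and (4), the mean gain is at most the expression in (5). Lemma 3.1 gives the upper bound.

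*Lower bound.* Fix $\mathbf i$ and $\eta>0$. As $n\to\infty$,
$$\int_0^T\max_{k\le n}H_t(z(k))\,dt\ \uparrow\ \int_0^T\Gamma(\mathbf i;f_t)\,dt.$$
So a measurable selection with finitely many values nearly attains the right side. Since $H$ is bounded, we may replace this selection by a step function. On a short final interval, we change its value to $(x^r,0)_r$, where $(x^r)$ nearly attains $\Gamma(\mathbf i;g)$.

We obtain step functions $z_t^r=(x_t^r,a_t^r)$, compatible for each $t$, such that
$$\int_0^TH_t(z_t)\,dt+\sum_{r=1}^m(g_{i_{r+1}}-g_{i_r})(x_T^r)\ \ge\ \int_0^T\Gamma(\mathbf i;f_t)\,dt+\Gamma(\mathbf i;g)-\eta. \tag{10}$$

Take the labels $\ell(r)$ of Lemma 3.2. For $\ell\in\mathcal L^N$, set $(x_j^\ell,a_j^\ell)=z_j^r$ if $\ell$ agrees with some $\ell(r)$ on $U(j)$, and set it to zero otherwise. This is well defined by Lemma 3.2(2), and it depends only on $\ell|_{U(j)}$.

Apply Lemma 4.1. By Lemma 3.2(1), the profiles
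$$\big(\phi_j^{\ell_j(r),\varepsilon}\big)_{j\in I_N},\qquad r=0,\dots,2m,$$
form a cycle whose word is $\mathbf i$ repeated twice. The right side of (2) involves only cost differences, which are bounded and continuous. Hence, as $\varepsilon\to0$, the mean gain converges to $1/m$ times the left side of (10). Lemma 3.1 now proves (5).

If $G$ is strongly connected, every periodic sequence is compatible. The bracket in (5) is then $\sum_rd_{i_{r+1}i_r}$. A closed walk decomposes into simple cycles, and its mean is a weighted average of their means. This gives (6). $\square$

**Proof of Theorem 4.2.** Let $\Phi=V_0+\sum_j\theta_jJ_j$ with $\theta\in[0,1]^N$. Then
$$V_i-\Phi=(1-\theta_i)J_i-\sum_{j\ne i}\theta_jJ_j.$$
A deviation of $i$ changes each $J_j$ by at most $s_j$, and by Lemma 2.1 it leaves $J_j$ unchanged for $j\notin D(i)$. A minimizer in (8) therefore gives a $\Lambda(G,\mathbf s)$-potential.

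Let $p$ range over the probability vectors on $I_N$. The minimax theorem gives
$$\Lambda(G,\mathbf s)=\max_p\min_\theta\sum_js_j\Big[(1-\theta_j)p_j+\theta_j\sum_{i\leadsto j}p_i\Big]=\max_p\sum_js_j\min\Big\{p_j,\sum_{i\leadsto j}p_i\Big\}. \tag{11}$$
Approximate a maximizer by vectors proportional to positive even integers. Lemma 3.3 yields
$$\sup_{\mathbf i}\frac1{|\mathbf i|}\sum_js_jR_j(\mathbf i)\ge\Lambda(G,\mathbf s). \tag{12}$$

Fix a word and, for each $j$, two points $\underline z_j,\overline z_j$. Define
$$z_j^r=\begin{cases}\underline z_j&\text{if the last letter of }U(j)\text{ up to position }r\text{ is }j,\\ \overline z_j&\text{otherwise.}\end{cases} \tag{13}$$
This sequence is compatible. For $h=f_t$ the common cost cancels, and the sum in (4) equals
$$\sum_{r=1}^m\big[c_{t,i_r}(z^{r-1}_{i_r})-c_{t,i_r}(z^r_{i_r})\big]=\sum_jR_j(\mathbf i)\big[c_{t,j}(\overline z_j)-c_{t,j}(\underline z_j)\big].$$
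Thus $\Gamma(\mathbf i;f_t)\ge\sum_jR_j(\mathbf i)\operatorname{osc}c_{t,j}$. The same argument applies to $g$. Combining (5) and (12) proves part 1.

For part 2, suppose first that $G$ has a directed cycle, so that $i\leadsto j\leadsto i$ for some $i\ne j$. Taking $p_i=p_j=1/2$ in (11) gives $\Lambda\ge s$. Taking $\theta=0$ in (8) gives $\Lambda\le s$.

Now let $G$ be acyclic. Then $Z_i=1+\sum_{j:\,i\leadsto j}Z_j$. With $\theta_j=Z_j/Z$, every expression in braces in (8) equals $(1-1/Z)s$.

For the reverse inequality, choose $k$ with $Z_k=Z$. Let $n_j$ be the number of chains from $k$ that end at $j$. Then
$$\sum_jn_j=Z,\qquad n_k=1,\qquad n_j=\sum_{i\leadsto j}n_i\quad(j\ne k).$$
Taking $p_j=n_j/Z$ in (11) gives $\Lambda\ge s(Z-1)/Z$. $\square$

## 6 Concluding remarks

For common plus private costs, we have identified two graph quantities that govern $\alpha^*$. Under bounded feedback and at a fixed horizon, it is the subgraph density. Under unrestricted feedback with bounded private costs, or over long horizons with constant coefficients, it is the linear program (8), which counts chains when the oscillations are equal.

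With bounded actions at a fixed horizon we have determined only the order of $\alpha^*$. Its exact value remains open, as does a description of the passage between the two regimes that is uniform in $N$.

## 7 Appendix

### 7.1 Proof of Lemma 4.1

An *assignment* consists of a player $j$ and smooth functions $y^\lambda$, $\lambda\in\mathcal L$. These functions are bounded, have bounded derivatives, and depend only on the $x_i$ with $i\to j$. Under the label vector $\ell$, the assignment replaces $x_j$ by $y^{\ell_j}(x)$ and keeps the other coordinates. A *program* is a finite sequence of assignments. We write $F^\ell:\mathbb R^N\to\mathbb R^N$ for their composition.

**Lemma 7.1.** *Let $\beta>0$, and let $q_j:\mathcal L^{U(j)}\to(-\beta,\beta)$ be injective for each $j$. Put $q^\ell=(q_j(\ell|_{U(j)}))_j$. There is a program of $N^2$ assignments, with all $|y^\lambda|<\beta$, such that $F^\ell(x)=q^\ell$ for all $x$ and $\ell$.*

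**Proof.** Extend $q_j$ injectively, with values in $(-\beta,\beta)$, to the finite set of all maps from subsets of $U(j)$ to $\mathcal L$. We use rounds $0,\dots,N-1$. In each round, every player acts once.

In round $0$, player $j$ sets $x_j=q_j(\ell|_{\{j\}})$. In later rounds she decodes the partial label vectors $q_i^{-1}(x_i)$ for $i\to j$. She forms their union with $\ell|_{\{j\}}$ and sets $x_j$ to its image under $q_j$.

This prescribes $y^\lambda$ at the finitely many values of the observed coordinates that can be decoded consistently. We interpolate by bump functions with disjoint supports, or use a constant if no other player is observed.

By induction, $x_j$ always encodes a restriction of $\ell$ after round $0$. After round $n$, this restriction includes every player having a path of length at most $n$ to $j$. After round $N-1$ it is $\ell|_{U(j)}$. $\square$

**Lemma 7.2.** *Assume (A1). Fix a program, a compact set $\mathcal K\subset\mathbb R^N$ and $\eta>0$. There are $\delta\in(0,\eta)$ and policies $\psi_j^\lambda\in\Pi_j(G)$ with the following property. For all $\ell$, $t_0\le T-\delta$ and $x\in\mathcal K$, the state started at $(t_0,x)$ under the feedback $(\psi^{\ell_j}_{t-t_0,j})_j$ satisfies*
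$$\mathbb P\big(|X_{t_0+\delta}-F^\ell(x)|>\eta\big)\le\eta.$$

**Proof.** Consider one assignment, for player $j$, and write $y=y^{\ell_j}$. For $M\ge1$ use
$$u_j=M(x_j-y(x)),\qquad u_k=0\quad(k\ne j).$$
Put $Y_s=X_{t_0+s/M^2}$ and $B_s=M(W_{t_0+s/M^2}-W_{t_0})$. Then
$$dY_{s,j}=\Big(\frac{b_j}{M^2}+\frac{Y_{s,j}-y(Y_s)}M\Big)ds+\Big(\frac{\sigma_j}M+Y_{s,j}-y(Y_s)\Big)dB_s^j,$$
$$dY_{s,k}=\frac{b_k}{M^2}\,ds+\frac{\sigma_k}M\,dB_s^k\qquad(k\ne j).$$
Drop the terms containing $1/M$ or $1/M^2$. Since $y$ does not depend on $x_j$, the resulting system has the solution
$$Y^\infty_{s,k}=x_k\quad(k\neq j),\qquad Y_{s,j}^\infty=y(x)+(x_j-y(x))\,e^{B_s^j-s/2}.$$

The coefficients of the two systems are Lipschitz uniformly in $M$. At a point $z$ they differ by at most $C(1+|z|)/M$. Gronwall's inequality gives, for each $S>0$,
$$\mathbb E|Y_S-Y_S^\infty|^2\le C_S(1+|x|^2)M^{-2},$$
uniformly in $t_0$ and $\ell$. Moreover $e^{B_S^j-S/2}\to0$ in probability as $S\to\infty$. Choose $S$ large, then $M$ large, and put $\delta=S/M^2$. This proves the lemma for one assignment.

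For a composition $F_2^\ell\circ F_1^\ell$, let $\mathcal K'$ be the closed unit neighbourhood of $\bigcup_\ell F_1^\ell(\mathcal K)$. Execute $F_2$ on $\mathcal K'$ with accuracy $\eta/2$. Before it, execute $F_1$ on $\mathcal K$ with accuracy $\eta'\le\min\{1,\eta/2\}$. Choose $\eta'$ so small that each $F_2^\ell$ varies by at most $\eta/2$ between points of $\mathcal K'$ at distance at most $\eta'$. The Markov property and induction complete the proof. $\square$

**Proof of Lemma 4.1.** Fix $\varepsilon$, and take a partition on whose intervals all the $(x^\ell,a^\ell)$ are constant. On each interval make the following choices, in this order.

1. Choose injective maps $q_j$ on $\mathcal L^{U(j)}$ with $|q_j^\ell-x_j^\ell|\le\varepsilon$ for all $\ell$.
2. Choose $\chi_j\in C_c^\infty(\mathbb R)$ with $\chi_j(q_j^\ell)=a_j^\ell$ for all $\ell$.
3. Choose $\eta\in(0,\varepsilon)$ so that each $\chi_j$ varies by at most $\varepsilon$ over distances at most $2\eta$.
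4. Choose $h>0$ so that, under the feedback $u_j=\chi_j(x_j)$, a state started within $\eta$ of some $q^\ell$ stays within $2\eta$ of it for time $h$ with probability at least $1-\varepsilon$. By (A1), this can be done uniformly in the starting time.

Divide the interval into finitely many periods of length at most $h$. We define the policies period by period, forward in time.

At the start of a period, the earlier parts of the policies are fixed. There are finitely many label vectors, so one compact set $\mathcal K$ contains the current state with probability at least $1-\varepsilon$ under each of them. Run the program of Lemma 7.1 using Lemma 7.2 on $\mathcal K$. Take its accuracy smaller than both $\eta$ and $\varepsilon$ times the length of the period. For the rest of the period, use $u_j=\chi_j(x_j)$.

Each resulting policy lies in $\Pi_j(G)$ and depends on $\ell$ only through $\ell_j$. The programs occupy a total time of at most $\varepsilon T$. At every other time $t$, including $t=T$, with probability at least $1-3\varepsilon$,
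$$|X_{t,j}-x^\ell_{t,j}|\le3\varepsilon,\qquad|u_{t,j}-a^\ell_{t,j}|\le\varepsilon\qquad\text{for all }j.$$
Errors do not accumulate between periods, because the output of the program does not depend on its input. $\square$

### 7.2 Proof of Theorem 4.3

Here $C$ denotes constants depending only on $L$ and $T$. Since $\sum_iw_{ij}\le L$ and $|u_j|\le1$, Minkowski's inequality and Itô's isometry give
$$\max_j\|X_{t,j}\|^2\le C+C\int_0^t\max_j\|X_{s,j}\|^2ds.$$
Hence, for every admissible profile,
$$\|X_{t,j}\|\le C,\qquad\|X_{t,j}-\xi_j\|\le C\sqrt t. \tag{14}$$

**Step 1: the influence of one player.** Put $P=w/(4L)$ and $K=\sum_{n\ge1}P^n$. The column sums of $P$ are at most $1/4$.

Let $X,X'$ correspond to profiles that differ only in component $i$. For $\mu>0$, define the row vector $e$ by
$$e_j=\sup_{t\le T}\exp(-\mu t)\,\|X_{t,j}-X'_{t,j}\|.$$
For $j\ne i$, inequality (9) applies to $b_j$, $\sigma_j$ and $\phi_j$. The Cauchy–Schwarz inequality and Itô's isometry yield
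$$e_j\le\frac{2(1+\sqrt T)}{\sqrt{2\mu}}\big(Le_j+(ew)_j\big).$$
Choose $\mu$ so that the prefactor is $1/(5L)$. Then $e_j\le(eP)_j$ for $j\ne i$, while $e_i\le C$ by (14). Iteration gives $e_j\le C\sum_{n\ge0}(P^n)_{ij}$, and so $(eP)_j\le CK_{ij}$.

Using (9) again, we get $\|u_{t,j}-u'_{t,j}\|\le CK_{ij}$ for $j\ne i$. A deviation of $i$ thus changes $J_j=\mathbb E\int_0^Tc_j(u_{t,j})\,dt$ by at most $CK_{ij}$. Since $V_i-V_j=J_i-J_j$, it follows that $\kappa_{ij}\le C(K_{ij}+K_{ji})$. Proposition 3.1 gives
$$\alpha_T^*(w)\le C\rho(K).$$

**Step 2: the density of $K$.** Put $r=2\rho(P)\le1/2$, and number the players as in (3) for $Q=P+P^\top$. Write $P=A+B$, with $A$ strictly upper triangular and $B$ strictly lower triangular. The row sums of $A$ and the column sums of $B$ are at most $r$. The column sums of $A$ are at most $1/4$.

In the expansion
$$P^n=A^n+\sum_{k=0}^{n-1}A^kBP^{n-1-k},$$
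the first term has row sums at most $r^n$. The remaining sum has column sums at most $nr4^{1-n}$. Therefore
$$\rho(K)\le\sum_{n\ge1}\big(r^n+nr4^{1-n}\big)\le4r=\frac2L\,\rho(w).$$
This proves the upper bound.

**Step 3: a change of action is visible in the state.** Let $X^0,X^1$ come from any two admissible profiles in which player $i$ uses the constant actions $0$ and $1$, respectively. The other players' policies may differ between the two profiles.

For $R\ge1$, let $\chi(x)=R\tanh(x/R)$. Then $|\chi'|\le1$, $|\chi''|\le1/R$ and $\mathbb E\chi'(\xi_i)\ge1-L/R^2$. By (9) and (14),
$$\|b_{s,i}(X_s^1)-b_{s,i}(X_s^0)\|\le C\sqrt s.$$
Expand $\chi$ at $\xi_i$. Stochastic integrals are orthogonal to $\chi'(\xi_i)$, so
$$\mathbb E\big[\chi(X^1_{t,i})-\chi(X_{t,i}^0)\big]\ge\mathbb E\big[\chi'(\xi_i)(X_{t,i}^1-X_{t,i}^0)\big]-\frac{Ct}R\ge t\Big(1-\frac L{R^2}-C\sqrt t-\frac CR\Big).$$
Hence there are $R\ge1$ and $\tau\in(0,T]$, depending only on $L$ and $T$, such that
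$$\mathbb E\big[\tanh(X_{t,i}^1/R)-\tanh(X_{t,i}^0/R)\big]\ge\frac t{2R}\qquad(t\le\tau). \tag{15}$$

**Step 4: a cycle on the densest subnetwork.** Let $S$ attain $\rho(w)$. Averaging over a uniformly random partition of $S$, we find a partition $S=S_1\cup S_2$ with
$$\sum_{j\in S_2}m_j\ge\tfrac14|S|\,\rho(w),\qquad m_j:=\sum_{i\in S_1}w_{ij}\le L.$$

On the interval $|a|\le1-1/(4L^2)$, the oscillation of $c_j$ is at least $1/(2L)$. So this interval contains a point $\bar a_j$ with $|c_j'(\bar a_j)|\ge1/(4L)$. Put
$$\eta=\min\Big\{\frac1{4L^3},\frac{\tau}{32L^3R}\Big\}.$$
For $j\in S_2$, the policy
$$\hat\phi_{t,j}(x)=\bar a_j+\eta\,\operatorname{sign}\big(c_j'(\bar a_j)\big)\mathbf 1_{\{t\le\tau\}}\sum_{i\in S_1}w_{ij}\tanh(x_i/R)$$
is admissible.

Start with each $j\in S_2$ using the constant $\bar a_j$ and all other players using $0$. Perform the following four stages, one player at a time.

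1. The players in $S_2$ switch to $\hat\phi_j$.
2. The players in $S_1$ switch to $1$.
3. The players in $S_2$ switch back.
4. The players in $S_1$ switch back.

This is a cycle of length $2|S|$. The increments of $V_0$ sum to zero along it. The two private gains of each player in $S_1$ cancel, since her actions are constant.

The two private gains of $j\in S_2$ sum to $J_j^1-J_j^0$. Here $J_j^a$ is her private cost under a profile in which she uses $\hat\phi_j$ and all of $S_1$ uses $a$. Taylor's formula at $\bar a_j$ and (15) give
$$J_j^1-J_j^0\ge\frac{\eta m_j\tau^2}{16LR}-\tau L\eta^2m_j^2\ge\frac{\eta\tau^2}{32LR}\,m_j.$$
By Lemma 3.1,
$$\alpha_T^*(w)\ge\frac{\eta\tau^2}{256LR}\,\rho(w).\qquad\square$$

### 7.3 Proof of Theorem 4.4

Put $\bar s_j=\operatorname{osc}c_j$. The potential used in the proof of Theorem 4.2 gives $\alpha_T^*(w)\le T\Lambda(G,\bar{\mathbf s})$. By (12), it remains to show for every word $\mathbf i$ that
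$$\liminf_{T\to\infty}\frac{\alpha_T^*(w)}T\ge\frac1{|\mathbf i|}\sum_j\bar s_jR_j(\mathbf i). \tag{16}$$

Let $a_j^-<a_j^+$ be a minimizer and a maximizer of $c_j$, in some order. Use (13), with $\underline z_j$ the minimizer and $\overline z_j$ the maximizer. Lemma 3.2 gives actions $a_j^\ell\in\{a_j^-,a_j^+\}$ that depend only on $\ell|_{U(j)}$ and satisfy $a_j^{\ell(r)}=z_j^r$. For the costs $c_j(a_j^\ell)$, the mean gain along the labels $\ell(r)$ is the right side of (16).

**A deterministic system.** We first realize these actions for
$$\dot v_{t,j}=\psi_{t,j}^{\ell_j}(v_t),\qquad v_0=0,\qquad t\in[0,1].$$
Take $\beta>0$ with $t_1:=3\beta N^2<1$. Choose injective maps $q_j$ with values in $(-\beta,\beta)\setminus\{0\}$, such that $q_j^\ell>0$ exactly when $a_j^\ell=a_j^+$.

Run the program of Lemma 7.1, giving each assignment a time interval of length $3\beta$. During an assignment of player $j$, use
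$$\psi_j^\lambda(x)=\tanh\big(M(y^\lambda(x)-x_j)\big),\qquad\psi_k=0\quad(k\ne j).$$
The state stays in $[-\beta,\beta]^N$. On this cube, the flow over the interval converges uniformly to the assignment as $M\to\infty$. We can therefore fix $M$ and $\zeta>0$ so that, for every $\ell$ and $j$, the coordinate $v_{t_1,j}$ has the sign of $q_j^\ell$ and modulus at least $\zeta$.

For $t\ge t_1$ use
$$\psi_{t,j}(x)=\chi_j\Big(x_j-(t-t_1)\frac{a_j^-+a_j^+}2\Big).$$
Here $\chi_j$ is smooth, takes values in $[a_j^-,a_j^+]$, equals $a_j^-$ on $(-\infty,-\zeta]$, and equals $a_j^+$ on $[\zeta,\infty)$. Along the solution, the argument of $\chi_j$ moves away from zero. So the action of $j$ equals $a_j^\ell$ throughout $[t_1,1]$.

**Rescaling.** In the game with horizon $T$, define
$$\phi^\lambda_{t,j}(x)=\psi^\lambda_{t/T,j}\big((x-bt)/T\big).$$
These policies take values in $[-1,1]$ and have gradients of order $1/T$. Since $w_{ij}>0$ on every edge, they are admissible for large $T$.

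The process $Y_t=(X_{Tt}-bTt)/T$ satisfies
$$dY_{t,j}=\psi_{t,j}^{\ell_j}(Y_t)\,dt+T^{-1/2}\big(\sigma_j+\psi_{t,j}^{\ell_j}(Y_t)\big)dB_t^j,\qquad Y_0=\xi/T,$$
where $B_t=T^{-1/2}W_{Tt}$. Gronwall's inequality gives $\sup_{t\le1}\mathbb E|Y_t-v_t|^2\to0$ as $T\to\infty$. Hence $J_j/T$ converges to a number within $t_1\bar s_j$ of $c_j(a_j^\ell)$.

Apply Lemma 3.1 to the cycle of profiles $(\phi_j^{\ell_j(r)})_j$, along which the increments of $V_0$ cancel. Letting $T\to\infty$ and then $\beta\to0$ proves (16). $\square$
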